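# Simulated Annealing with the Julstrom–Hinkemeyer Fitness Function Needs Superpolynomial Time for Longest Common Subsequences of Random Permutations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weyland proved that Simulated Annealing fails on certain hand-made instances of the Longest Common Subsequence Problem. We show that it also fails on random instances. We keep his algorithm, with a uniformly random initial bit string and 1-bit mutation. Of his three fitness functions we treat the one due to Julstrom and Hinkemeyer.

For every non-increasing temperature schedule and almost all pairs of permutations of $n$ letters, finding an optimal solution takes $n^{\Omega(\ln n/\ln\ln n)}$ iterations with high probability. For geometric cooling this holds even if the initial temperature and the cooldown factor are chosen after seeing the instance. If $k$ is fixed and each letter of two random permutations is repeated a fixed number $\ell\ge 2k+4$ of times, then with high probability $n^k$ iterations do not achieve the approximation factor $n^{0.085}$ on the resulting strings of length $n$.

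**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; G.3 [Probability and Statistics]

**General Terms:** Algorithms, Theory

**Keywords:** Simulated Annealing, Average Case Analysis, Longest Common Subsequence Problem

## 1. INTRODUCTION

Lower bounds for randomised search heuristics usually come from an input designed to mislead the search. Such bounds leave open whether the heuristic works on most inputs. For Simulated Annealing they may also leave open whether other parameters would have helped.

For the Longest Common Subsequence Problem, Jansen and Weyland [8] constructed inputs on which many evolutionary algorithms cannot efficiently beat the approximation factor $2-\varepsilon$. Weyland [16] obtained the same factor for Simulated Annealing, and Jansen and Zarges [9] showed that the B-cell algorithm does much better on the inputs of [8]. All these inputs contain a deliberately placed local optimum with a large basin of attraction.

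The lower bounds for Simulated Annealing on matchings [14] and independent sets [2] also use specially designed families. For cliques in random graphs there are the bounds of Jerrum [11] and of Chen, Mossel and Zadik [3], which restrict the initial state or the temperatures. For increasing subsequences of a random permutation, Franz and Mulet [7] observed in simulations that local dynamics gets trapped after sudden cooling. We know of no published superpolynomial lower bound for the algorithm of [16] on random inputs.

In this paper we show that its failure does not depend on a constructed trap. We use the fitness function $f_{\rm jh}$ of Julstrom and Hinkemeyer [12] and any non-increasing temperature schedule. Two random permutations have a longest common subsequence of length about $2\sqrt n$, which dynamic programming finds in quadratic time. We prove that after $n^k$ iterations Simulated Annealing still has relative error at least $(\ln n)^{-O(k)}$ with high probability, for all $k$ up to a constant times $\ln n/\ln\ln n$. On almost all instances, no choice of initial temperature and cooldown factor avoids this. If every letter is repeated a sufficiently large constant number of times, depending on a fixed $k$, the approximation factor becomes a power of $n$.

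These results complement those of [16] without containing them. Our time bounds are not exponential, our alphabets are large, and we do not treat the other two fitness functions.

The main proof never identifies a local optimum. With $f_{\rm jh}$, feasible solutions appear only at a very low temperature. At such a temperature, long series of insertions are rare, because their reversals in time are very unlikely. However, trying new letters keeps producing such series. Hence few distinct letters are tried, and we show that they are too few to contain a nearly optimal solution.

We first define the algorithm, the problem and the random inputs. We then prove the main bound, extend it to tuned parameters and repeated letters, and close with open questions.

## 2. THE ALGORITHM AND ITS PARAMETERS

We allow more general schedules than [16].

*Definition 1.* **Simulated Annealing with a non-increasing schedule**

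Given are $f:\{0,1\}^n\to\mathbb R$ and temperatures $\infty\ge T_0\ge T_1\ge\dots\ge0$.

1. Draw $s\in\{0,1\}^n$ uniformly at random.
2. For $t=0,1,2,\dots$:
   - Obtain $s'$ from $s$ by flipping one uniformly chosen bit.
   - If $f(s')\ge f(s)$, replace $s$ by $s'$. Otherwise do so with probability $\exp(-(f(s)-f(s'))/T_t)$.

At temperature 0 all worse solutions are rejected. Geometric cooling is the case $T_t=T_0\alpha^t$ with cooldown factor $\alpha$, and $\alpha=1$ gives the Metropolis Algorithm. The schedule may depend on $n$. Except in Theorem 2, it is fixed before the input is drawn.

Throughout, $n$ is sufficiently large and $\lambda=\ln n$. The integer $k$ satisfies $1\le k\le c\lambda/\ln\lambda$, where the small constant $c>0$ is fixed in Section 4. We write

$$H=n^k,\qquad r=2k+1,\qquad b=\lceil\lambda^3\rceil,\qquad L=\lceil3\sqrt n\rceil,\qquad K=9\lambda^5 .$$

Thus $H$ is the number of iterations, $H\le e^{\lambda^2/2}$ and $r\le\lambda$. Constants hidden by $O$ and $\Omega$ are absolute, except in Theorem 3.

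## 3. THE PROBLEM ON RANDOM PERMUTATIONS

The input consists of two strings $A$ and $B$ of length $n$. We seek a longest string that can be obtained from each of them by deleting letters. A bit string $s$ selects positions of $A$, and we identify it with the set of selected positions. It is *feasible* if the selected letters form a subsequence of $B$. Subsets of feasible solutions are feasible.

*Definition 2.* **The fitness function $f_{\rm jh}$ for two strings**

Let $\chi(s)=50$ if $|s|=n$, and $\chi(s)=0$ otherwise. Then

$$f_{\rm jh}(s)=\begin{cases}3000\,(|s|+60+\chi(s))&\text{if $s$ is feasible,}\\-1000\,(|s|+30+\chi(s))&\text{otherwise.}\end{cases}$$

Put $q_t=\exp(-1000/T_t)$. For $|s|\le n-2$ the acceptance rule is as follows.

- If $s$ is infeasible, a deletion is always accepted and an insertion is accepted with probability $q_t$.
- If $s$ is feasible, a feasible insertion is always accepted. A deletion is accepted with probability $q_t^3$, and an infeasible insertion with probability $q_t^{4|s|+211}$.

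To generate two independent uniform permutations, draw independent uniform points $z_1,\dots,z_n$ in the unit square. Let $A$ list the letters $1,\dots,n$ by first coordinate, and let $B$ list them by second coordinate. The algorithm treats all positions alike, so we may index the bits by letters. A set of letters is feasible exactly if its points form a *chain*, that is, they increase in both coordinates when suitably ordered.

Extend a chain by $(0,0)$ and $(1,1)$. Its *gaps* are the open axis-parallel rectangles spanned by consecutive points. A letter can be inserted feasibly exactly if its point lies in a gap.

We write $|Q|$ for the area of a region $Q$ and $N(Q)$ for the number of points in it. Let $\Gamma=[0,1/100]\times[99/100,1]$.

*Definition 3.* **Regular inputs**

The points are *regular* if the following conditions hold.

1. Every axis-parallel rectangle $Q$ in the square satisfies $n|Q|/2-\lambda^3\le N(Q)\le2n|Q|+\lambda^3$.
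2. Every chain has at most $L$ points.
3. Every chain that meets $\Gamma$ has at most $\sqrt n$ points.

The points are regular with probability $1-e^{-\Omega(\lambda^3)}$. For the first condition, apply Chernoff bounds to the $O(n^4)$ rectangles of the grid with mesh $1/n$. They approximate every rectangle from inside and outside up to area $4/n$. For the other conditions, a rectangle of area $a$ contains a chain of $j$ points with probability at most $\binom nj a^j/j!\le(e^2na/j^2)^j$. Apply this to the square and to its left and top strips of area $1/100$. These two strips cover every chain that meets $\Gamma$.

We use two published facts.

**(F1)** With probability $1-o(1)$, the length of a longest chain among $n$ uniform points is within $n^{1/4}$ of $2\sqrt n$ [1].

**(F2)** There are constants $c_0,C_0>0$ such that, for all large $u$ and $0<\delta\le1$, a Poisson process of intensity $u^2$ in the unit square has a chain of at least $(2+\delta)u$ points with probability at most $C_0\exp(-c_0\delta^{3/2}u)$. See [1, 15] or [5, Lemmas 2.1 and 2.2].

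## 4. A PERFORMANCE BOUND FOR ALMOST ALL INPUTS

We begin with two standard estimates.

**LEMMA 1.** *(a) Let $X_1,X_2,\dots\in[0,1]$ be an adapted sequence, let $\mu_j$ be the expectation of $X_j$ given the past, and let $y>0$. With probability at least $1-2e^{-y}$, all partial sums satisfy*

$$\sum X_j\le2\sum\mu_j+y\qquad\text{and}\qquad\sum\mu_j\le2\sum X_j+2y .$$

*(b) Consider a walk with steps in $\{-1,0,1\}$ up to a stopping time. Suppose that, given the past, a step in one direction is always at most $\rho\le1$ times as likely as a step in the other. Then the walk gets $d$ units from its start in the first direction with probability at most $\rho^d$.*

PROOF. By convexity, $e^{X_j}$ and $e^{-X_j}$ have conditional expectations at most $e^{2\mu_j}$ and $e^{-\mu_j/2}$. So $\exp\sum(X_j-2\mu_j)$ and $\exp\sum(\mu_j/2-X_j)$ are supermartingales. In (b), $\rho^{-x}$ is a supermartingale, where $x$ is the displacement in the first direction. Apply the maximal inequality for non-negative supermartingales. □

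Our first step shows that the algorithm is already cold when it reaches a feasible solution.

**LEMMA 2.** *With probability $1-e^{-\Omega(\lambda^3)}$, the initial solution is infeasible and the following holds during the first $H$ iterations. Whenever the solution changes from infeasible to feasible, the new solution has size at most $17b$, and $q_t\le8b/n$ from then on.*

PROOF. Consider a blind version of the algorithm that evaluates every solution by the formula for infeasible solutions. It is independent of the points. Since both versions accept all deletions from infeasible solutions, they can be coupled to agree up to and including the first feasible solution.

A fixed set of more than $b$ letters is a chain with probability at most $1/b!$. So, except with probability $(H+1)/b!$, no feasible solution occurs before the size first drops to $b$. The initial size exceeds $2b$ except with probability $e^{-\Omega(n)}$.

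While $q_t>8b/n$ and the size is at most $2b$, the blind version moves down with probability at most $2b/n$ and up with probability at least $4b/n$. Apply Lemma 1(b) at every visit to size $2b$. Except with probability $H2^{-b}$, size $b$ is not reached until $q_t\le8b/n$.

From then on, a feasible solution of size greater than $b$ becomes infeasible with probability at most $q_t^{4b}\le2^{-b}$ per iteration. So we may assume that every later stretch of infeasible solutions starts at size at most $b+1$. An infeasible solution of size at least $16b$ is at least twice as likely to shrink as to grow. By Lemma 1(b), the probability that any such stretch reaches size $17b$ is at most $H2^{-b}$. □

While its solution stays feasible, the algorithm agrees with the following *chain process*. In step $t$ a uniform letter is picked. If it belongs to the chain, it is deleted with probability $p_t$. Otherwise it is inserted if its point lies in a gap.

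In Lemmas 3 to 6 we fix a set $s_0$ of at most $17b$ letters and a sequence

$$n^{-2}\ge p_0\ge p_1\ge\cdots .$$

The process starts in $s_0$ and has states $s_0,s_1,\dots$. If $s_0$ is not a chain, it is aborted at once.

A *move* is a step that changes the state. A *burst* is a series of $r$ consecutive moves that are all insertions. We bound the number of bursts by reversing time, using the path identity familiar from Crooks [4].

**LEMMA 3.** *For every regular input, with probability at least $1-2n^{-L}$ the first $H$ steps contain at most $7L$ disjoint bursts.*

PROOF. Let $m$ be the number of steps $t<H$ with $p_t\ge n^{-2k}$. The remaining steps contain at least $L$ deletions with probability at most $(Hn^{-2k})^L\le n^{-L}$. Otherwise they contain at most $2L$ insertions, because chains have at most $L$ points. It remains to exclude $5L$ disjoint bursts in the first $m$ steps.

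Let $P_t$ be the transition matrix of step $t$ and let $\beta_t=\ln(1/p_t)$. Then

$$P_t(s,s')=e^{\beta_t(|s'|-|s|)}P_t(s',s).$$

The $\beta_t$ are positive and non-decreasing, so summation by parts gives

$$\sum_{t<m}\beta_t(|s_{t+1}|-|s_t|)\le\beta_{m-1}|s_m|\le2kL\ln n .$$

Hence a path $s_0,\dots,s_m$ is at most $n^{2kL}$ times as likely as the reversed path is for the process that starts in $s_m$ and uses $p_{m-1},\dots,p_0$.

Reversal turns a burst into $r$ consecutive deletions. After a deletion, the deleted letter can be inserted again. In every step until the next move, an insertion therefore has probability at least $1/n$, while a deletion has probability at most $n^{-2}$. So the next move is a deletion with probability at most $1/n$.

Take a union bound over the steps at which the series begin. From any start, the reversed process contains $5L$ disjoint series of $r$ deletions with probability at most

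$$\bigl(Hn^{-(r-1)}\bigr)^{5L}=n^{-5kL}.$$

There are at most $(n+1)^L\le n^{2L}$ choices for $s_m$. The probability of $5L$ disjoint bursts is thus at most $n^{(2+2k-5k)L}\le n^{-L}$. □

Call a gap *small* if its area is less than $4\lambda^5/n$, and *large* otherwise. Call it *rich* if it contains a chain of $r$ points. A state is rich if it has a rich gap. Let $R$ be the number of moves made from rich states in the first $H$ steps. Let $S$ be the sum, over $t<H$, of the areas of the large gaps of $s_t$.

**LEMMA 4.** *For every regular input, small gaps contain at most $K$ points and large gaps are rich. Moreover, $R+S\le\lambda^{O(k)}\sqrt n$ with probability $1-O(e^{-\sqrt n})$.*

PROOF. The first claim follows from Definition 3. A large gap $Q$ contains between $n|Q|/4$ and $3n|Q|$ points. Divide it into $r\times r$ equal cells. Since $n|Q|/r^2\ge4\lambda^3$, each diagonal cell contains at least $n|Q|/(4r^2)$ points. In particular, $Q$ is rich.

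Consequently every rich gap $Q$ contains sets of points $D_1,\dots,D_r$, each of size at least $N(Q)/K$, such that all points of $D_j$ precede all points of $D_{j+1}$ in both coordinates. For a large gap use the diagonal cells. For a small gap use the single points of a chain.

Whenever the state is rich and no trial is running, start a *trial* by choosing a rich gap $Q$ and such sets. A move *passes* if it is an insertion outside $Q$, or if it is the $j$-th insertion into $Q$ during the trial and uses a point of $D_j$. The trial fails at the first move that does not pass, and succeeds after $r$ passing moves.

During a trial, all points of the next set $D_j$ can be inserted. In each step, a failing insertion is therefore at most $K-1$ times as likely as a passing move. A deletion is at most as likely as a passing move. Thus each trial succeeds with conditional probability at least $(K+1)^{-r}$.

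Successful trials are disjoint bursts, and at most one trial extends beyond step $H$. By Lemmas 3 and 1(a), with probability $1-O(e^{-\sqrt n})$ the number $M$ of trials started in the first $H$ steps satisfies

$$M(K+1)^{-r}\le2(7L+1)+2\sqrt n .$$

Every move from a rich state belongs to a trial, so $R\le rM\le\lambda^{O(k)}\sqrt n$.

Finally, the probability that a step is a move from a rich state is at least a quarter of the current area of large gaps. Lemma 1(a) gives $S/4\le2R+2\sqrt n$, except with probability $2e^{-\sqrt n}$. □

We now use the randomness of the input. A letter is *used* if it belongs to one of $s_0,\dots,s_H$.

Imagine an observer who sees the random choices of the process but learns about the points only through tests. A *test* of letter $i$ against a region tells whether $z_i$ lies in it. If so, the test is a *hit* and reveals $z_i$. The letters of $s_0$ are first tested against the whole square. Whenever a step picks an unrevealed letter, that letter is tested against the union of the current gaps. This suffices to follow the process.

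Given all observations, the unrevealed points are independent. Each such $z_i$ is uniform outside the union $E_i$ of the regions it has been tested against. This remains true if the observer makes additional tests.

**LEMMA 5.** *There is an absolute constant $C_1\ge1$ with the following property. Let $U=\lceil\lambda^{C_1k}\sqrt n\rceil$ and assume $U\le n^{2/3}$. The probability that the input is regular and at least $U$ letters are used is $O(e^{-\sqrt n})$.*

PROOF. For this proof only, whenever a small gap appears for the first time, the observer tests all unrevealed letters against it. Let $Q_1,Q_2,\dots$ be these gaps in the order of testing.

A letter is *worn* once $|E_i|>1/2$. It is *fresh* if it is unrevealed and not worn. Let $X_j$ be the number of fresh letters found in $Q_j$, and let $\mu_j$ be its expectation just before these tests. Call $Q_j$ *heavy* if $\mu_j\ge\lambda^{-8}$, and *light* otherwise. After the tests, the observer knows whether $Q_j$ is rich.

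We first show that a heavy gap is rich with conditional probability at least $\lambda^{-40r}$. Let $\nu(Z)$ be the expected number of fresh points in a region $Z$. Each fresh point has density at most 2, so $\nu(Z)\le2n|Z|$. Divide the gap into $g\times g$ equal cells, where $g=\lceil\lambda^{15}\rceil$. Each cell has $\nu$-mass at most $8\lambda^5/g^2$.

One of the $2g-1$ rising diagonals of cells has mass at least $\lambda^{-8}/(2g)$. Its cells of mass below $\lambda^{-8}/(4g^2)$ contribute at most $\lambda^{-8}/(4g)$. So at least $g/(32\lambda^{13})\ge r$ of its cells have mass at least $\lambda^{-8}/(4g^2)\ge\lambda^{-39}$.

Choose $r$ of these cells. Their total mass is at most $1/2$, and a fixed fresh letter lies in a fixed cell with probability at most $1/n$. Sum over all assignments of distinct fresh letters to the cells, requiring all other fresh letters to miss them. The probability that each cell holds exactly one fresh point is at least

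$$\tfrac12\,(\lambda^{-39}-r/n)^r\ge\lambda^{-40r}.$$

These points form a chain, which proves the claim.

Apply Lemma 1(a) with $y=\sqrt n$ to the indicators that $Q_j$ is rich, and to $\min(X_j,K)/K$ for the light gaps. Assume that the input is regular and that these estimates and the bound of Lemma 4 hold. Suppose that at least $U$ letters are used, and consider the run until the $U$-th of them appears.

The lower left corner of a gap is a used point or $(0,0)$. Given this corner, the upper right corner of a small gap lies in one of the rectangles attached to it with width $2^{-i}$ and height $2^{i+3}\lambda^5/n$, for $0\le i\le\log_2n$. By regularity these contain $O(\lambda^6)$ points altogether. Hence at most $U\lambda^7$ small gaps appear. Their total area is at most $4U\lambda^{12}/n\le1/4$. We obtain three bounds.

- The light gaps yield at most $2\lambda^{-8}U\lambda^7+K\sqrt n=2U/\lambda+K\sqrt n$ fresh letters.
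- At most $R+1$ moves lead to rich states, and each move creates at most two gaps. So at most $17b+2R+3$ distinct rich gaps appear. The number of heavy gaps is then at most $2\lambda^{40r}(17b+2R+3+\sqrt n)$, and each yields at most $K$ letters.
- A worn letter has been tested against large gaps of total area at least $1/4$. So at most $4S$ letters are worn.

A used letter belongs to $s_0$, or is first inserted from a rich state, or is first inserted into a small gap. In the last case it was already revealed before that step. One of the additional tests must have revealed it, since a hit during a step causes an immediate insertion. It was then either fresh or worn. Adding up gives

$$U\le2U/\lambda+\lambda^{O(k)}\sqrt n ,$$

where the hidden constant does not depend on $C_1$. This is a contradiction if $C_1$ is large enough. □

We now fix

$$C=2C_1+2,\qquad c=\frac1{6C},\qquad\varepsilon=\lambda^{-Ck}.$$

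Then $\varepsilon\ge n^{-1/6}$ and $U\le n^{2/3}$.

It remains to show that $U$ letters are too few. An observer with few hits can hardly notice a slight thinning of the points, although thinning destroys all nearly optimal chains. The principle is the one behind the decision tree inequality of O'Donnell and Servedio [13]. Lower bounds on positive answers to adaptive queries also appear in [6].

**LEMMA 6.** *Let $\mathcal E$ be the event that $s_0$ is a chain, at most $U$ letters are used, and one of $s_0,\dots,s_H$ has at least $2(1-\varepsilon)\sqrt n$ points, none of them in $\Gamma$. Then $\mathcal E$ has probability $e^{-\Omega(n^{1/4})}$.*

PROOF. Let $P$ be the actual distribution. Under $P'$, each point is independently uniform in the square with probability $1-4\varepsilon$, and uniform in $\Gamma$ otherwise. The observer makes no additional tests. So the number of hits equals the number of used letters, and the observations determine $\mathcal E$.

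Condition on the past before a test. Its outcome is a miss or a position. Let $w$ be the likelihood ratio of this outcome under $P$ relative to $P'$. The two conditional densities of the tested point differ by a factor $1+O(\varepsilon)$, so $w=1+O(\varepsilon)$.

Let $h$ be the probability of a hit under $P'$. Hits contribute $O(\varepsilon^2h)$ to $E_{P'}[(w-1)^2]$. The two probabilities of a miss differ by $O(\varepsilon h)$, and the miss contributes this difference times $|w-1|$. Hence

$$E_P[w]=1+E_{P'}[(w-1)^2]\le1+O(\varepsilon^2h),\qquad E_P[w\,\mathbf 1_{\rm hit}]\ge h/2 .$$

For a suitable absolute constant $C_2$, it follows that $E_P[w\exp(-C_2\varepsilon^2\mathbf 1_{\rm hit})]\le1$. Let $W$ be the product of the ratios over all tests. Iterating the inequality gives $E_P[W\mathbf 1_{\mathcal E}]\le\exp(C_2\varepsilon^2U)$. By Cauchy–Schwarz,

$$P(\mathcal E)^2\le E_P[W\mathbf 1_{\mathcal E}]\,E_P[W^{-1}\mathbf 1_{\mathcal E}]\le\exp(C_2\varepsilon^2U)\,P'(\mathcal E).$$

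Under $P'$ the points form a Poisson process of total intensity $n$, conditioned on having exactly $n$ points. The conditioning event has probability at least $1/(3\sqrt n)$. Outside $\Gamma$ the intensity is $u^2=(1-4\varepsilon)n$. We have $u\ge\sqrt n/2$ and $(2+2\varepsilon)u\le2(1-\varepsilon)\sqrt n$. Thus (F2) yields

$$P(\mathcal E)^2\le3C_0\sqrt n\,\exp\bigl(C_2\varepsilon^2U-c_0\varepsilon^{3/2}\sqrt n\bigr).$$

By the choice of $C$, we have $\varepsilon^2U=o(\varepsilon^{3/2}\sqrt n)$. Since $\varepsilon^{3/2}\sqrt n\ge n^{1/4}$, the claim follows. □

Together the lemmas give the main result.

**THEOREM 1.** *There are constants $c,C>0$ such that the following holds for every integer $1\le k\le c\ln n/\ln\ln n$ and every non-increasing schedule. Let $A$ and $B$ be independent uniform permutations of $n$ letters. The probability, over the input and the run, that Simulated Annealing with $f_{\rm jh}$ finds a common subsequence of length at least*

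$$2\bigl(1-(\ln n)^{-Ck}\bigr)\sqrt n$$

*within $n^k$ iterations is $e^{-\Omega(\ln^3n)}$. In particular, with probability $1-o(1)$ it needs $n^{\Omega(\ln n/\ln\ln n)}$ iterations to find an optimal solution.*

PROOF. Apart from an event of probability $e^{-\Omega(\lambda^3)}$, the input is regular and the conclusion of Lemma 2 holds. Suppose that a solution of the stated length is reached. Consider the last preceding change from infeasible to feasible. It produces a set $s_0$ of at most $17b$ letters, at a time $t$ after which $q^3\le(8b/n)^3\le n^{-2}$. From there until the long solution is reached, the algorithm agrees with the chain process driven by the same random choices.

The long solution avoids $\Gamma$ by regularity. For fixed $t$ and $s_0$, Lemmas 5 and 6 therefore bound the probability of this event by $e^{-\Omega(n^{1/4})}$. There are at most $H(n+1)^{17b}=e^{O(\lambda^4)}$ pairs $(t,s_0)$. A union bound proves the first statement.

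The stated length is at most $2\sqrt n-2n^{1/3}$. The second statement follows from (F1) by taking the largest admissible $k$. □

## 5. FURTHER RESULTS

Weyland [16] recommends adapting the initial temperature and the cooldown factor to the problem. The error probability in Theorem 1 is small enough to rule out adapting them even to the individual instance.

**THEOREM 2.** *Let $k$ be as in Theorem 1. All but an $e^{-\Omega(\ln^3n)}$ fraction of the pairs of permutations have the following property. For every $T_0>0$ and every $0<\alpha\le1$, Simulated Annealing with $f_{\rm jh}$ and $T_t=T_0\alpha^t$ reaches the length in Theorem 1 within $n^k$ iterations with probability at most $e^{-2\ln^2n}$.*

PROOF. Let $\zeta=e^{-3\lambda^2}$. Round each $q_t$ with $t<H$ down to a multiple of $\zeta$, and set the later values to 0. This defines a non-increasing schedule. For $0<j\zeta<1$, the condition $q_t\ge j\zeta$ is equivalent to

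$$\ln(1000/T_0)+t\ln(1/\alpha)\le\ln\ln(1/(j\zeta)).$$

This is a half-plane in the coordinates $\ln(1000/T_0)$ and $\ln(1/\alpha)$. There are at most $H/\zeta$ such half-planes. So only $O((H/\zeta)^2)=e^{O(\lambda^2)}$ rounded schedules occur.

Apply Theorem 1 and Markov's inequality to each of them. On all but an $e^{-\Omega(\lambda^3)}$ fraction of the inputs, every rounded schedule succeeds with probability at most $\zeta$.

Every acceptance probability has the form $q_t^d$ with an integer $0\le d\le5n$, so rounding changes it by at most $5n\zeta$. By coupling, the original schedule succeeds with probability at most $(5nH+1)\zeta\le e^{-2\lambda^2}$. □

On these inputs, even $e^{\ln^2n}$ restarts of $n^k$ iterations each, with freely varying $T_0$ and $\alpha$, fail with probability $1-o(1)$.

Section 5 of [16] also considers inputs in which letters are repeated only a constant number of times in a row. On random inputs of this kind we obtain a polynomial approximation factor. The idea that duplication reduces annealing to a random greedy algorithm is taken from [2]. The exponent comes from a standard calculation for random fragmentation, as in [10].

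**THEOREM 3.** *Fix integers $k\ge1$ and $\ell\ge2k+4$, and fix $\delta>0$. Obtain $A$ and $B$ from independent uniform permutations of $\sigma=n/\ell$ letters by replacing each letter by $\ell$ consecutive copies. For every non-increasing schedule, with probability $1-o(1)$, Simulated Annealing with $f_{\rm jh}$ finds no common subsequence longer than $n^{\sqrt2-1+\delta}$ within $n^k$ iterations, and its approximation factor is at least $n^{3/2-\sqrt2-\delta}$.*

PROOF. Represent the letters by $\sigma$ uniform points. A letter is *present* if at least one of its copies is selected, and *complete* if all are. A solution is feasible exactly if its present letters form a chain.

By (F1) we may assume that a longest chain has $(2+o(1))\sqrt\sigma$ points, so the optimum exceeds $\sqrt n$. By Chernoff bounds on a grid, as in Section 3, we may also assume that all axis-parallel rectangles $Q$ of area at least $\lambda^2/\sigma$ contain $(1+o(1))\sigma|Q|$ points, uniformly in $Q$.

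Lemma 2 holds with the same proof, using $1/\lceil b/\ell\rceil!$ in place of $1/b!$. So we may assume that the first feasible solution has between 1 and $17b$ present letters, and that $q_t\le8b/n$ from then on.

We claim that, with probability $1-o(1)$, the solution then stays feasible and no present letter disappears. Stop the run at the first violation. For a present but incomplete letter, losing a copy is at most $\ell q_t^3\le1/n$ times as likely as gaining one. Lemma 1(b) has two consequences.

- A present letter disappears before becoming complete with probability at most $1/n$. Only $O(\sqrt n)$ letters become present before the run is stopped.
- After a complete letter loses a copy, it falls to at most $\ell/2$ copies before becoming complete again with probability at most $n^{-k-1}$. There are at most $n^k$ such occasions.

Both kinds of event thus have total probability $o(1)$. Now fix a letter of the first feasible solution. Until it is complete, it gains a copy with probability at least $1/n$ per iteration. A deletion or a loss of feasibility has probability at most $2n^{-2}$. So with probability $1-O(1/n)$ it is completed first. Afterwards the solution has size greater than $\ell/2$, and it becomes infeasible with probability at most $q_t^{2\ell}\le n^{-\ell}$ per iteration. This proves the claim.

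Put $a=\sqrt2-1+\delta/2$. Call a gap *open* if its area is at least $\lambda^3/\sigma$, and let $\Phi$ be the sum of $|Q|^a$ over the open gaps. Initially $\Phi\le17b+1$.

Given that a new letter enters an open gap $Q$, it is uniform among the points of $Q$. Its relative position $(x,y)$ in $Q$ is therefore asymptotically uniform, uniformly over the open gaps. The expected contribution of the two new gaps to $\Phi$ is at most

$$|Q|^a\,E\bigl[(xy)^a+((1-x)(1-y))^a\bigr]=\Bigl(\frac2{(1+a)^2}+o(1)\Bigr)|Q|^a .$$

Since $(1+a)^2>2$, each such insertion lowers $\Phi$ by $\Omega(\sigma^{-a})$ in expectation. Other steps before the stop do not change $\Phi$. Hence the expected number of insertions into open gaps is $O(b\sigma^a)$.

Every other new letter lies in a gap that is not open and that was either there initially or created by one of these insertions. Each such gap contains $O(\lambda^3)$ points. The expected number of letters that become present is thus $O(\lambda^6\sigma^a)$. Markov's inequality completes the proof. □

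## 6. CONCLUSIONS

With the fitness function $f_{\rm jh}$, the failure of Simulated Annealing found in [16] extends from constructed instances to almost all pairs of permutations. The superpolynomial bound holds for every non-increasing schedule fixed in advance, and for geometric cooling even with parameters tuned to the instance. With a sufficiently large constant number of repetitions per letter, the approximation factor within a given polynomial time is a power of $n$ on random inputs.

We do not expect Theorem 1 to be tight. We conjecture that the bound $n^{\sqrt2-1+o(1)}$ also holds in polynomial time without repetitions, but we have not proved even a constant factor loss in that case.

Our argument relies on the low temperature that $f_{\rm jh}$ enforces before feasible solutions appear. It does not cover reheating, or annealing among feasible solutions from a constant temperature as simulated in [7]. The other two fitness functions of [16] and random strings over a fixed alphabet are also left open here.

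## 7. REFERENCES

[1] J. Baik, P. Deift, and K. Johansson. On the distribution of the length of the longest increasing subsequence of random permutations. *Journal of the AMS*, 12:1119–1178, 1999.

[2] Z. Chen, D. Mikulincer, D. Reichman, and A. S. Wein. Time lower bounds for the Metropolis process and simulated annealing. arXiv:2312.13554, 2023.

[3] Z. Chen, E. Mossel, and I. Zadik. Almost-linear planted cliques elude the Metropolis process. In *SODA*, 2023.

[4] G. E. Crooks. Nonequilibrium measurements of free energy differences for microscopically reversible Markovian systems. *Journal of Statistical Physics*, 90:1481–1487, 1998.

[5] P. S. Dey, M. Joseph, and R. Peled. Longest increasing path within the critical strip. arXiv:1808.08407, 2018.

[6] A. Ferber, M. Krivelevich, B. Sudakov, and P. Vieira. Finding paths in sparse random graphs requires many queries. arXiv:1505.00734, 2015.

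[7] S. Franz and R. Mulet. The Longest Increasing Subsequence Problem revisited. arXiv:2606.01501, 2026.

[8] T. Jansen and D. Weyland. Analysis of evolutionary algorithms for the longest common subsequence problem. In *GECCO*, pages 939–946, 2007.

[9] T. Jansen and C. Zarges. Computing longest common subsequences with the B-cell algorithm. In *ICARIS*, 2012.

[10] S. Janson and R. Neininger. The size of random fragmentation trees. *Probability Theory and Related Fields*, 142:399–442, 2008.

[11] M. Jerrum. Large cliques elude the Metropolis process. *Random Structures and Algorithms*, 3:347–359, 1992.

[12] B. A. Julstrom and B. Hinkemeyer. Starting from scratch: Growing longest common subsequences with evolution. In *PPSN IX*, pages 930–938, 2006.

[13] R. O'Donnell and R. A. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 37:827–844, 2007.

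[14] G. H. Sasaki and B. Hajek. The time complexity of maximum matching by simulated annealing. *Journal of the ACM*, 35:387–403, 1988.

[15] T. Seppäläinen. Large deviations for increasing sequences on the plane. *Probability Theory and Related Fields*, 112:221–244, 1998.

[16] D. Weyland. Simulated annealing, its parameter settings and the longest common subsequence problem. In *GECCO*, 2008.
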